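\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\krk}[1]{\text{\rm K-rank}_{#1}}
\newcommand{\tens}[3]{[#1~#2~#3]}

\title{Robust Uniqueness of Tensor Decompositions\\ without the Permutation Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the robust Kruskal theorem of Bhaskara, Charikar and Vijayaraghavan: a tensor decomposition that satisfies a robust form of Kruskal's rank condition is approximately determined by any inverse polynomial approximation to the tensor. The proof contracts the tensor with pairs of test vectors and applies the pigeonhole principle. It needs no permutation lemma, no induction, and no estimate on the conditioning of the competing decomposition.

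The argument also strengthens the theorem. The error bound is explicit and independent of the dimensions, and the competing decomposition need not be bounded. For tensors of every order, the error in the factors is linear in the error in the tensor.
\end{abstract}

\section{Introduction}

The parameters of many latent variable models appear as the rank-one terms of a moment tensor. When that tensor has only one short decomposition, the model is identifiable, and a theorem of Kruskal~\cite{Kru77} is the standard way to check this~\cite{AMR09}. Finitely many samples determine the moment tensor only approximately, so bounds on sample complexity call for a uniqueness theorem that tolerates error. Bhaskara, Charikar and Vijayaraghavan~\cite{BCV14} proved such a theorem with only a polynomial loss. From it they derived polynomial identifiability for multi-view mixtures, topic models and hidden Markov models.

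Their proof makes each stage of Kruskal's argument quantitative. In this paper we show that most of those stages can be omitted.

\subsection{Tensors and Kruskal's Condition}

Three matrices $A,B,C$ with $R$ columns each define the tensor
\[ \tens{A}{B}{C}=\sum_{r=1}^R A_r\otimes B_r\otimes C_r . \]
Suppose that every $k_A$ columns of $A$ are linearly independent, and likewise for $B$ and $C$. Kruskal showed that if
\begin{equation}\label{eq:kruskal}
k_A+k_B+k_C\ge 2R+2,
\end{equation}
then the tensor determines its $R$ terms. In the robust setting, independence is replaced by a lower bound of $1/\tau$ on the least singular value. We prove the following (see Section~\ref{sec:prelim} for the formal statement).

\medskip
\noindent\textbf{Informal Theorem.} {\it Let $A,B,C$ have columns of length at most $1$ and robust Kruskal ranks satisfying~\eqref{eq:kruskal}. Then every $R$-term decomposition within $\eps'/(8R^6\tau^5)$ of $\tens{A}{B}{C}$ agrees with it, after permuting and rescaling, up to relative error $\eps'$.}

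\paragraph{Where was the difficulty?}
Kruskal's permutation lemma works in one mode at a time. It descends by induction from spans of $k_C-1$ columns to single columns, and a polynomial loss at each level would be exponential overall. To avoid this loss, \cite{BCV14} first proves that the competing decomposition is well conditioned. It then carries out the induction with a lemma on intersections of approximate spans and the equality case of a counting lemma for sunflowers. Two more arguments show that the three resulting permutations coincide and that the scalings multiply to about $1$. We replace all of this with one lemma (Lemma~\ref{lem:match}) and a closed formula for the scalings.

\subsection{Overview of the Proof}

Consider first the exact case $\tens{A}{B}{C}=\tens{A'}{B'}{C'}$, with equality in~\eqref{eq:kruskal}. Put $q_A=R-k_A+1$, and define $q_B,q_C$ in the same way, so that $q_A+q_B+q_C=R+1$.

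Given a set $K$ of $q_C$ indices, take a generic vector $z$ orthogonal to the columns of $C'$ outside $K$. A rank computation shows that $z^TC$ has exactly $q_C$ nonzero entries. Call their positions $h(K)$. The other two modes give maps $I\mapsto f(I)$ and $J\mapsto g(J)$ on sets of sizes $q_A$ and $q_B$. This much is classical.

We now play the three maps against each other. Contracting the tensor with the test vectors for $J$ and $K$ gives
\[ \sum_{r\in g(J)\cap h(K)} w_rA_r\ \in\ \operatorname{span}\{A'_s: s\in J\cap K\},\qquad\text{with all } w_r\ne0 . \]
So disjoint sets have disjoint images. If instead $J\cap K=\{s\}$, let $I$ be the complement of $J\cup K$. The three images have total size $R+1$ and $f(I)$ avoids the other two, so $g(J)$ must meet $h(K)$. The display is then a sparse representation of $A'_s$, and by uniqueness of such representations, $g(J)\cap h(K)$ depends only on $s$. Different values of $s$ give disjoint sets, and $R$ disjoint nonempty subsets of $[R]$ are singletons. This is the permutation, and it serves all three modes.

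The argument has a fixed number of steps, so in the presence of noise it loses only a polynomial factor.

\subsection{Related Work}

Kruskal's proof was shortened by Stegeman and Sidiropoulos~\cite{SS07} and by Landsberg~\cite{Lan09}, who keep the permutation lemma. Rhodes~\cite{Rho10} uses simultaneous diagonalization and induction on $R$. Lovitz and Petrov~\cite{LP23} prove a more general theorem by induction along an ear decomposition of a matroid. Blomenhofer and Lovitz~\cite{BL26} use contraction varieties, followed by a downward induction on spans. There are algorithmic proofs by Domanov and De Lathauwer~\cite{DL14}, by Bhargava, Schulman and Sivan~\cite{BSS26}, and by Sivan~\cite{Siv26}, whose algorithm runs in polynomial time in an algebraic model. These are proofs of exact uniqueness. The only earlier proof of the polynomially robust theorem that we know of is that of~\cite{BCV14}.

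Several of our ingredients are borrowed. Lemma~\ref{lem:test} is a quantitative form of Kruskal's rank computation, and plays the role of \cite[Lemmas 3.2 and A.3]{BCV14}. Its proof projects away disjoint sets of columns in two modes, as Rhodes does, and chooses signs as in Bang's solution of the plank problem~\cite{Ban51}. Contraction with test vectors of disjoint supports appears at the end of the proofs in~\cite{Lan09,BCV14}, where it aligns permutations that have already been found. Uniqueness of sparse representations is standard~\cite{DE03}. The reduction from higher orders is due to Sidiropoulos and Bro~\cite{SB00} and was made robust in~\cite{BCV14}. What is new, to our knowledge, is the pigeonhole argument across three modes that constructs the permutation. Everything we use beyond elementary linear algebra is proved below.

\section{Preliminaries and results}\label{sec:prelim}

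\subsection{Notation}

All vectors are real, and their norms are Euclidean. We write $A_r$ for the $r$th column of $A$, and $A_S$ for the submatrix of columns indexed by $S\subseteq[R]$. A matrix is \emph{$\rho$-bounded} if no column is longer than $\rho$.

\begin{definition}[Robust Kruskal rank~\cite{BCV14}]
For a matrix $A$ with $R$ columns, $\krk{\tau}(A)$ is the largest $k\le R$ such that $\sigma_k(A_S)\ge1/\tau$ whenever $|S|=k$.
\end{definition}

Equivalently, for $k\le R$, we have $\krk{\tau}(A)\ge k$ if and only if
\begin{equation}\label{eq:sparse}
\norm{w}\le\tau\norm{Aw}\quad\text{for every $w\in\R^R$ with at most $k$ nonzero entries.}
\end{equation}
In that case, for $|S|\le k$, the pseudoinverse of $A_S$ is a left inverse of operator norm at most $\tau$.

The \emph{contractions} of $T=\tens{A}{B}{C}$ with one and with two vectors are
\[ T(\cdot,\cdot,z)=\sum_r\ip{z}{C_r}A_rB_r^T,\qquad T(\cdot,y,z)=\sum_r\ip{y}{B_r}\ip{z}{C_r}A_r . \]
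They are linear in $T$. By Cauchy--Schwarz, contracting with unit vectors does not increase the Frobenius norm $\norm{\cdot}_F$.

\subsection{Results}

\begin{theorem}[Robust uniqueness]\label{thm:main}
Let $A,B,C$ have $R$ columns each and be $\rho_A$-, $\rho_B$- and $\rho_C$-bounded. Suppose that $\krk{\tau_A}(A)\ge k_A$, $\krk{\tau_B}(B)\ge k_B$ and $\krk{\tau_C}(C)\ge k_C$, where $k_A+k_B+k_C\ge2R+2$. Put $\tau=\max\{\tau_A\rho_A,\tau_B\rho_B,\tau_C\rho_C\}$. Let $0<\eps'\le1$, and let $A',B',C'$ be any matrices with $R$ columns such that
\[ \norm{\tens{A}{B}{C}-\tens{A'}{B'}{C'}}_F\le\rho_A\rho_B\rho_C\cdot\frac{\eps'}{8R^6\tau^5}. \]
Then there are a permutation $\pi$ of $[R]$ and nonzero scalars $\alpha_s,\beta_s,\gamma_s$ such that, for every $s\in[R]$,
\[ \abs{\alpha_s\beta_s\gamma_s-1}\le\frac{\eps'}{\sqrt R}\qquad\text{and}\qquad
\norm{A'_s-\alpha_sA_{\pi(s)}}\le\frac{\eps'}{\sqrt R}\norm{A'_s}, \]
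and likewise for $B$ with $\beta_s$ and for $C$ with $\gamma_s$.
\end{theorem}

The main theorem of~\cite{BCV14} (Theorem~2.6 there) is the following special case. As in that paper, the boundedness and robustness parameters are taken to be at least $1$. The polynomial $\vartheta$ is left unspecified there and may also depend on the dimension.

\begin{corollary}[The robust Kruskal theorem]\label{cor:bcv}
Let $A,B,C$ be as in Theorem~\ref{thm:main}, let $0<\eps'<1$, and put $\vartheta(\tau,\rho,\rho')=2(\tau\rho)^5\rho'$. Suppose that $A',B',C'$ have $R$ columns, are $\rho'_A$-, $\rho'_B$- and $\rho'_C$-bounded, and satisfy
\[ \norm{\tens{A}{B}{C}-\tens{A'}{B'}{C'}}_F\le
\frac{\eps'}{R^6\,\vartheta(\tau_A,\rho_A,\rho'_A)\,\vartheta(\tau_B,\rho_B,\rho'_B)\,\vartheta(\tau_C,\rho_C,\rho'_C)}. \]
Then there are a permutation matrix $\Pi$ and diagonal matrices $\Lambda_A,\Lambda_B,\Lambda_C$ with
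\[ \norm{\Lambda_A\Lambda_B\Lambda_C-\mathrm{Id}}_F\le\eps'\qquad\text{and}\qquad\norm{A'-A\Pi\Lambda_A}_F\le\eps', \]
and likewise for $B$ and $C$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps'/(\rho'_A\rho'_B\rho'_C)$ in place of $\eps'$, and sum the squared errors over $s$.
\end{proof}

Grouping modes extends the result to higher orders. The corresponding statement in \cite[Theorem~2.7]{BCV14} asks for a tensor error proportional to $(\eps'/R)^{2^\ell}$. The bound below is linear in $\eps'$.

\begin{theorem}[Higher orders]\label{thm:higher}
Let $\ell\ge3$. For $j\in[\ell]$, let $U^{(j)}$ be a $\rho_j$-bounded matrix with $R$ columns and $\krk{\tau_j}(U^{(j)})\ge k_j\ge1$, where $\sum_jk_j\ge2R+\ell-1$. Put $\kappa=\prod_j\tau_j\rho_j$. Let $0<\eps'\le1$, and let $V^{(1)},\dots,V^{(\ell)}$ be any matrices with $R$ columns such that
\[ \Big\|\sum_r\bigotimes_jU^{(j)}_r-\sum_r\bigotimes_jV^{(j)}_r\Big\|_F\le\rho_1\cdots\rho_\ell\cdot\frac{\eps'}{80R^9\kappa^5}. \]
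Then there are a permutation $\pi$ of $[R]$ and scalars $\lambda^{(j)}_s$ such that, for all $s$ and $j$,
\[ \Big|\prod_{i\in[\ell]}\lambda^{(i)}_s-1\Big|\le\frac{\eps'}{\sqrt R}\qquad\text{and}\qquad
\big\|V^{(j)}_s-\lambda^{(j)}_sU^{(j)}_{\pi(s)}\big\|\le\frac{\eps'}{\sqrt R}\big\|V^{(j)}_s\big\| . \]
\end{theorem}

Two auxiliary lemmas are proved in Appendix~\ref{app}. Only the first is needed for Theorem~\ref{thm:main}.

\section{Robust Uniqueness of Decompositions}

Section~\ref{sec:third} constructs the test vectors and states the matching lemma. Section~\ref{sec:finish} deduces Theorem~\ref{thm:main}, and Section~\ref{sec:match} proves the matching lemma. Higher orders are treated in Section~\ref{sec:higher}.

\subsection{Test Vectors for Third Order Tensors}\label{sec:third}

Divide $A$ and $A'$ by $\rho_A$, and similarly in the other modes. This does not affect the conclusion. Now $A,B,C$ are $1$-bounded and satisfy~\eqref{eq:sparse} with the common parameter $\tau\ge1$. Lower $k_A,k_B,k_C$ until their sum is exactly $2R+2$. Each is at most $R$, so each is still at least $2$. Put $q_A=R-k_A+1$, and define $q_B,q_C$ similarly. These are positive integers, and
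\begin{equation}\label{eq:q}
q_A+q_B+q_C=R+1,\qquad k_A=q_B+q_C,\quad k_B=q_A+q_C,\quad k_C=q_A+q_B .
\end{equation}
\emph{The letters $I,J,K$ always denote subsets of $[R]$ of sizes $q_A,q_B,q_C$ respectively.}

Write $T=\tens{A}{B}{C}$ and $T'=\tens{A'}{B'}{C'}$, and set
\[ \eps=\frac{\eps'}{8R^6\tau^5},\qquad \mu=\frac1{R^{3/2}\tau},\qquad \delta=2R\tau^2\eps,\qquad
\eta=\frac{\delta}{\mu^3}=\frac{\eps'}{4\sqrt R}\le\frac14 . \]
Then $\norm{T-T'}_F\le\eps$. Since $\tau\mu\le1$, we also have
\begin{equation}\label{eq:small}
\tau\delta\le\eta\mu^2\le\mu^2/4\qquad\text{and}\qquad\tau^2\eps\le\delta<\mu .
\end{equation}

\begin{lemma}[Test vectors]\label{lem:test}
For every $K$ there are a unit vector $z_K$ and a set $h(K)\subseteq[R]$ of size $q_C$ such that $\ip{z_K}{C'_s}=0$ for all $s\notin K$, and
\[ \abs{\ip{z_K}{C_r}}\ge\mu\ \text{ for } r\in h(K),\qquad\abs{\ip{z_K}{C_r}}\le\tau^2\eps\ \text{ for } r\notin h(K). \]
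\end{lemma}

\begin{proof}
There are $k_C-1$ columns $C'_s$ with $s\notin K$. Lemma~\ref{lem:signs} gives a unit vector $z=z_K$ orthogonal to all of them, with $\abs{\ip{z}{C_r}}\ge\mu$ for at least $q_C$ indices $r$. Let $h(K)$ consist of $q_C$ of these indices.

Fix $t\notin h(K)$ and let $S=h(K)\cup\{t\}$. By~\eqref{eq:q}, we can split $[R]\setminus S$ into a set $S_A$ of size $q_B-1$ and a set $S_B$ of size $q_A-1$, and then $|S\cup S_A|=k_A$ and $|S\cup S_B|=k_B$. Let $P$ and $Q$ consist of the rows indexed by $S$ in the pseudoinverses of $A_{S\cup S_A}$ and $B_{S\cup S_B}$. Both have operator norm at most $\tau$. For $r\in S$, both $PA_r$ and $QB_r$ equal the $r$th standard basis vector of $\R^S$. For $r\notin S$, one of them is zero. Hence
\[ P\,T(\cdot,\cdot,z)\,Q^T=\operatorname{diag}\big(\ip{z}{C_r}\big)_{r\in S}. \]
This matrix is within $\tau^2\eps$ of $P\,T'(\cdot,\cdot,z)\,Q^T$, which has rank at most $|K|<|S|$ and so is singular. Therefore some diagonal entry has magnitude at most $\tau^2\eps$. As $\tau^2\eps<\mu$, it must be the entry indexed by $t$.
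\end{proof}

Fix such a pair $z_K,h(K)$ for every $K$. By symmetry, fix also $x_I,f(I)$ for $A,A'$ and every $I$, and $y_J,g(J)$ for $B,B'$ and every $J$.

Let $w^{JK}\in\R^R$ have entries $\ip{y_J}{B_r}\ip{z_K}{C_r}$ for $r\in g(J)\cap h(K)$, and zeros elsewhere. Its entries on $g(J)\cap h(K)$ have magnitude at least $\mu^2$. Contract $T-T'$ with $y_J$ and $z_K$. The terms of $T'$ outside $J\cap K$ vanish, and each term of $T$ outside $g(J)\cap h(K)$ has length at most $\tau^2\eps$. Thus
\begin{equation}\label{eq:key}
\Big\|Aw^{JK}-\sum_{s\in J\cap K}\ip{y_J}{B'_s}\ip{z_K}{C'_s}A'_s\Big\|\le\eps+R\tau^2\eps\le\delta .
\end{equation}
The analogous inequalities hold for the other two pairs of modes. They are all we need to know about $T$ and $T'$ from now on.

\begin{lemma}[Matching lemma]\label{lem:match}
There is a permutation $\pi$ of $[R]$ such that $f(I)=\pi(I)$, $g(J)=\pi(J)$ and $h(K)=\pi(K)$ for all $I,J,K$.
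\end{lemma}

\subsection{Completing the proof}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\pi$ from Lemma~\ref{lem:match}, fix $s$, and let $r=\pi(s)$. Choose $I,J,K$ so that any two of them meet exactly in $\{s\}$. This is possible because it takes only $R-1$ indices. Any two of $f(I),g(J),h(K)$ then meet exactly in $\{r\}$. Put
\[ a=\ip{x_I}{A_r},\qquad b=\ip{y_J}{B_r},\qquad c=\ip{z_K}{C_r}, \]
and define $a',b',c'$ in the same way from $A'_s,B'_s,C'_s$. Then $|a|,|b|,|c|\ge\mu$, and~\eqref{eq:key} reads
\begin{equation}\label{eq:one}
\norm{bc\,A_r-b'c'A'_s}\le\delta .
\end{equation}
Taking the inner product with $x_I$ gives $|abc-a'b'c'|\le\delta$. So $t=a'b'c'/(abc)$ satisfies $|t-1|\le\eta\le1/4$. In particular $a',b',c'$ are nonzero, and we may set
\[ \alpha_s=\frac{bc}{b'c'},\qquad\beta_s=\frac{ac}{a'c'},\qquad\gamma_s=\frac{ab}{a'b'} . \]
Their product is $t^{-2}$, and $|t^{-2}-1|=|t-1|(1+t)/t^2\le4\eta=\eps'/\sqrt R$.

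Finally, \eqref{eq:one}, \eqref{eq:small} and $\norm{A_r}\ge1/\tau$ give $\norm{A_r-A'_s/\alpha_s}\le\delta/\mu^2\le\eta\norm{A_r}$. Hence
\[ \norm{A'_s-\alpha_sA_r}\le\eta\norm{\alpha_sA_r}\le\frac{\eta}{1-\eta}\norm{A'_s}\le\frac{\eps'}{\sqrt R}\norm{A'_s}. \]
The bounds for $B$ and $C$ follow by symmetry.
\end{proof}

\subsection{The Matching Lemma}\label{sec:match}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
We proceed in four steps.

\medskip
\noindent\textbf{Step 1: If $J\cap K=\emptyset$, then $g(J)\cap h(K)=\emptyset$.}
The vector $w^{JK}$ has at most $q_B\le k_A$ nonzero entries. So \eqref{eq:sparse} and~\eqref{eq:key} give $\|w^{JK}\|\le\tau\delta<\mu^2$, and $g(J)\cap h(K)$ must be empty. The same holds for the other two pairs of modes.

\medskip
\noindent\textbf{Step 2: If $|J\cap K|=1$, then $g(J)\cap h(K)\ne\emptyset$.}
The complement $I$ of $J\cup K$ has size $q_A$. By Step~1, both $g(J)$ and $h(K)$ lie in the complement of $f(I)$. That set has only $q_B+q_C-1$ elements, so they intersect.

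\medskip
\noindent\textbf{Step 3: For each $s$, some index $\pi(s)$ lies in $g(J)$ for all $J\ni s$ and in $h(K)$ for all $K\ni s$.}
Consider the pairs $(J,K)$ with $J\cap K=\{s\}$. Since $q_B+q_C\le R$, every $J\ni s$ and every $K\ni s$ belongs to such a pair. For each pair, \eqref{eq:key} says that
\[ \|Aw^{JK}-\omega^{JK}A'_s\|\le\delta,\qquad\text{where }\ \omega^{JK}=\ip{y_J}{B'_s}\ip{z_K}{C'_s}. \]
Choose a pair $(J_0,K_0)$ minimizing $|\omega^{JK}|$, and use Step~2 to pick $\pi(s)\in g(J_0)\cap h(K_0)$. For any pair $(J,K)$, write $\omega^{J_0K_0}=\theta\,\omega^{JK}$ with $|\theta|\le1$. Then $\|A(w^{J_0K_0}-\theta w^{JK})\|\le2\delta$. The vector in parentheses has at most $q_B+q_C=k_A$ nonzero entries, so
\[ \|w^{J_0K_0}-\theta w^{JK}\|\le2\tau\delta<\mu^2 . \]
The entry of $w^{J_0K_0}$ at $\pi(s)$ has magnitude at least $\mu^2$. Hence $w^{JK}$ is nonzero there, which means that $\pi(s)\in g(J)\cap h(K)$.

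\medskip
\noindent\textbf{Step 4: $\pi$ is the required permutation.}
Given $s\ne t$, choose disjoint sets $J\ni s$ and $K\ni t$, again using $q_B+q_C\le R$. Then $\pi(s)\in g(J)$ and $\pi(t)\in h(K)$ are distinct by Step~1. So $\pi$ is a permutation, and comparing sizes turns the inclusions $\pi(J)\subseteq g(J)$ and $\pi(K)\subseteq h(K)$ into equalities. Finally, the complement of any $I$ can be written as $J\cup K$. By Step~1, $f(I)$ avoids $g(J)\cup h(K)=[R]\setminus\pi(I)$, so $f(I)=\pi(I)$.
\end{proof}

\subsection{Higher Order Tensors}\label{sec:higher}

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
Rescale so that every $\rho_j=1$. Then $\tau_j\ge1$ and $\kappa=\prod_j\tau_j$. For a nonempty group of modes $\Gamma\subseteq[\ell]$, let $U^\Gamma$ have columns $\bigotimes_{j\in\Gamma}U^{(j)}_r$, define $V^\Gamma$ similarly, and put
\[ d(\Gamma)=\min\Big\{R-1,\ \sum_{j\in\Gamma}(k_j-1)\Big\}. \]
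The matrix $U^\Gamma$ is $1$-bounded, and $\krk{\sqrt R\kappa}(U^\Gamma)\ge d(\Gamma)+1$ by Lemma~\ref{lem:kr}.

The partition of $[\ell]$ into singletons has $\sum_\Gamma d(\Gamma)\ge2R-1$. While there are at least four groups, merge the two with the smallest values of $d$. If these values sum to at most $R-1$, the total is unchanged. Otherwise the merged group has value $R-1$, and any two other groups contribute at least $R$. We therefore reach three groups with $\sum_\Gamma(d(\Gamma)+1)\ge2R+2$.

Apply Theorem~\ref{thm:main} to these three groups with $\eps'/10$ in place of $\eps'$, and put $\xi=\eps'/(10\sqrt R)$. For each $s$ and $r=\pi(s)$, we get three nonzero scalars $\lambda_\Gamma$ whose product is within $\xi$ of $1$, with
\begin{equation}\label{eq:group}
\|V^\Gamma_s-\lambda_\Gamma U^\Gamma_r\|\le\xi\|V^\Gamma_s\|\le2\xi\|\lambda_\Gamma U^\Gamma_r\| .
\end{equation}
The second inequality follows from the first, as does $V^\Gamma_s\neq0$.

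Let $\lambda^{(j)}_sU^{(j)}_r$ be the orthogonal projection of $V^{(j)}_s$ onto the line through $U^{(j)}_r$. The angle between $V^\Gamma_s$ and $U^\Gamma_r$ has sine at most $\xi$, and its cosine is the product of the cosines in the modes $j\in\Gamma$. So the sine in each mode is at most $\xi$, that is, $\|V^{(j)}_s-\lambda^{(j)}_sU^{(j)}_r\|\le\xi\|V^{(j)}_s\|$. Projecting~\eqref{eq:group} onto the line through $U^\Gamma_r$ gives $|\prod_{j\in\Gamma}\lambda^{(j)}_s-\lambda_\Gamma|\le2\xi|\lambda_\Gamma|$. Since $\xi\le1/10$, it follows that
\[ \Big|\prod_{j\in[\ell]}\lambda^{(j)}_s-1\Big|\le(1+\xi)(1+2\xi)^3-1\le10\xi=\frac{\eps'}{\sqrt R}. \qedhere \]
\end{proof}

\section{Discussion and Open Problems}

In general, a convergent sequence of rank-$R$ tensors can have rank-one terms that diverge. Theorem~\ref{thm:main} assumes no bound on $A',B',C'$, so it shows that this cannot happen within an explicit distance of a tensor satisfying Kruskal's condition. Its conclusion also rules out zero columns. Hence no tensor of rank less than $R$ lies within $\rho_A\rho_B\rho_C/(8R^6\tau^5)$ of $\tens{A}{B}{C}$. This is a quantitative counterpart, over the reals, of the theorem of Blomenhofer and Lovitz~\cite{BL26} that such tensors have border rank $R$.

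We have not tried to optimize the factor $R^6\tau^5$, and the best exponents are unknown to us. We also do not know whether a robust form of the weaker Lovitz--Petrov condition~\cite{LP23} gives uniqueness with polynomial loss. Our pigeonhole step relies on all the test vectors of a mode having supports of the same size, which that condition does not guarantee.

\begin{thebibliography}{AMR09}

\bibitem[AMR09]{AMR09}
E.~S. Allman, C.~Matias and J.~A. Rhodes.
Identifiability of parameters in latent structure models with many observed variables.
\emph{Ann. Statist.} 37 (2009), 3099--3132.

\bibitem[Ban51]{Ban51}
T.~Bang.
A solution of the ``plank problem''.
\emph{Proc. Amer. Math. Soc.} 2 (1951), 990--993.

\bibitem[BCV14]{BCV14}
A.~Bhaskara, M.~Charikar and A.~Vijayaraghavan.
Uniqueness of tensor decompositions with applications to polynomial identifiability.
In \emph{COLT}, 2014. Statement numbers refer to arXiv:1304.8087.

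\bibitem[BL26]{BL26}
A.~Taveira Blomenhofer and B.~Lovitz.
Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions.
arXiv:2608.21562, 2026.

\bibitem[BSS26]{BSS26}
V.~Bhargava, L.~J. Schulman and S.~Sivan.
An algorithmic proof of Kruskal's tensor decomposition theorem.
In \emph{ICALP}, 2026. Also ECCC TR26-073.

\bibitem[DE03]{DE03}
D.~L. Donoho and M.~Elad.
Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization.
\emph{Proc. Natl. Acad. Sci. USA} 100 (2003), 2197--2202.

\bibitem[DL14]{DL14}
I.~Domanov and L.~De Lathauwer.
Canonical polyadic decomposition of third-order tensors: reduction to generalized eigenvalue decomposition.
\emph{SIAM J. Matrix Anal. Appl.} 35 (2014), 636--660.

\bibitem[Kru77]{Kru77}
J.~B. Kruskal.
Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics.
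\emph{Linear Algebra Appl.} 18 (1977), 95--138.

\bibitem[Lan09]{Lan09}
J.~M. Landsberg.
Kruskal's theorem.
arXiv:0902.0543, 2009.

\bibitem[LP23]{LP23}
B.~Lovitz and F.~Petrov.
A generalization of Kruskal's theorem on tensor decomposition.
\emph{Forum Math. Sigma} 11 (2023). arXiv:2103.15633.

\bibitem[Rho10]{Rho10}
J.~A. Rhodes.
A concise proof of Kruskal's theorem on tensor decomposition.
\emph{Linear Algebra Appl.} 432 (2010), 1818--1824.

\bibitem[SB00]{SB00}
N.~D. Sidiropoulos and R.~Bro.
On the uniqueness of multilinear decomposition of $N$-way arrays.
\emph{J. Chemometrics} 14 (2000), 229--239.

\bibitem[Siv26]{Siv26}
S.~Sivan.
Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz--Petrov generalization.
arXiv:2609.13693, 2026.

\bibitem[SS07]{SS07}
A.~Stegeman and N.~D. Sidiropoulos.
On Kruskal's uniqueness condition for the Candecomp/Parafac decomposition.
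\emph{Linear Algebra Appl.} 420 (2007), 540--552.

\end{thebibliography}

\appendix
\section{Two Auxiliary Lemmas}\label{app}

The first lemma takes the place of a generic choice of test vector. The choice of signs in its proof is Bang's~\cite{Ban51}.

\begin{lemma}\label{lem:signs}
Let $X$ be a $1$-bounded matrix with $R$ columns and $\krk{\tau}(X)\ge k$, and let $W$ be a subspace of dimension less than $k$. Then there is a unit vector $z\perp W$ with $\abs{\ip{z}{X_r}}\ge1/(R^{3/2}\tau)$ for at least $R-k+1$ indices $r$.
\end{lemma}

\begin{proof}
Let $p_r$ be the projection of $X_r$ onto $W^\perp$, and let $G=\{r:\norm{p_r}\ge1/(\sqrt R\,\tau)\}$. Since $\dim W<k$, every set $S$ of $k$ indices supports a unit vector $w$ with $Xw\perp W$. Then
\[ 1/\tau\le\norm{Xw}=\Big\|\sum_{r\in S}w_rp_r\Big\|\le\sqrt R\,\max_{r\in S}\norm{p_r}. \]
So $G$ meets every such $S$, and $|G|\ge R-k+1$.

For $r\in G$ put $u_r=\pm p_r/\norm{p_r}$, with signs chosen to make $v=\sum_{r\in G}u_r$ as long as possible. Then $\norm{v-2u_r}^2\le\norm{v}^2$, which says that $\ip{v}{u_r}\ge1$. Thus $0<\norm{v}\le R$, and $z=v/\norm{v}\in W^\perp$ satisfies $\abs{\ip{z}{X_r}}=\abs{\ip{z}{p_r}}\ge\norm{p_r}/R$ for every $r\in G$.
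\end{proof}

The second lemma is the Khatri--Rao bound of \cite[Lemma~A.4]{BCV14}, stated for several factors at once. It is used only for Theorem~\ref{thm:higher}.

\begin{lemma}\label{lem:kr}
In the notation of Section~\ref{sec:higher}, $\krk{\sqrt R\kappa}(U^\Gamma)\ge d(\Gamma)+1$.
\end{lemma}

\begin{proof}
Let $w\neq0$ have support $S$ with $|S|\le d(\Gamma)+1$, and pick $r\in S$ with $|w_r|\ge\norm{w}/\sqrt R$. Split $S\setminus\{r\}$ into sets $S_j$, $j\in\Gamma$, with $|S_j|\le k_j-1$. Let $v_j$ be the row indexed by $r$ in the pseudoinverse of $U^{(j)}_{S_j\cup\{r\}}$. It has length at most $\tau_j$, has inner product $1$ with $U^{(j)}_r$, and is orthogonal to the columns indexed by $S_j$. Hence $w_r=\ip{\bigotimes_{j\in\Gamma}v_j}{U^\Gamma w}$, and so $\norm{w}\le\sqrt R\,\kappa\,\|U^\Gamma w\|$.
\end{proof}

\end{document}
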